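\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Closing index sets at infinity]{Sharp degree bounds for closing semialgebraic index sets at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A semi-infinite polynomial program with a noncompact index set $U\subseteq\RR^p$ is equivalent to its homogenization when the description of $U$ is closed at infinity. This paper studies the degree needed to obtain that property by changing the description. We first construct sets in $\RR^4$, given by $34$ inequalities of degree at most $8$ with integer coefficients of size $O(N)$, for which the least degree is $\frac2\pi\log N+O(1)$, however many inequalities are used. Then we prove that this order of growth is the worst possible. Fix $p$ and the number and degrees of the given inequalities, and let their coefficients be $\tau$-bit integers. If a description closed at infinity exists, then there is one of degree $O(\tau)$. The dependence on the coefficients disappears when $p\le3$. It also disappears for convex sets, which always have such a description.
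\end{abstract}
\maketitle

\section{Introduction}
Consider a semi-infinite polynomial programming (SIPP) problem
\[
(P):\quad f^*:=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,u)\ge0,\ \ \forall\,u\in U,
\]
where $f,g$ are polynomials, $X$ is compact, and
\[
U=\{u\in\RR^p\mid h_1(u)\ge0,\ldots,h_m(u)\ge0\}.
\]
We call the tuple of nonzero polynomials $h=(h_1,\ldots,h_m)$ a \emph{description} of $U$. For noncompact $U$, Wang and Guo \cite{WG} homogenize $g$ and the $h_i$ in $\tilde u=(u_0,u)$ and solve
\[
(\widetilde P):\quad \tilde f^*:=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad \tilde g(x,\tilde u)\ge0,\ \ \forall\,\tilde u\in \widetilde U,
\]
where
\[
\widetilde U=\{\tilde u\mid \tilde h_1(\tilde u)\ge0,\ldots,\tilde h_m(\tilde u)\ge0,\ u_0\ge0,\ \|\tilde u\|=1\}.
\]
Let $U_0=\widetilde U\cap\{u_0>0\}$. Following Nie \cite{Nie}, the description is \emph{closed at $\infty$} if $\widetilde U=\cl(U_0)$. It is shown in \cite{WG} that $\tilde f^*=f^*$ under this condition, and that the condition holds for generic $h$ (see also \cite{GWZhou}). The same paper asks how to obtain an explicit expression for $\cl(U_0)$.

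The set $U_0$ depends only on $U$, whereas $\widetilde U$ depends on $h$. Guo, Wang and Zhi \cite{GWZhi} observed that in many cases a redundant linear inequality makes a description closed at $\infty$. The dependence on $h$ is also discussed by Huang, Nie and Yuan \cite{HNY}, who use the condition in moment relaxations for unbounded problems. One might therefore hope to remove the genericity assumption of \cite{WG} by choosing a better description of comparable degree. We are not aware of earlier upper or lower bounds on that degree.

The closest results in real algebraic geometry are qualitative. Building on the work of Br\"ocker (see \cite{ABR}), Andradas and Ruiz \cite{AR} characterized generically basic sets by their boundaries on birational models. Criteria using normal crossing divisors were given for basicness in \cite{ABV} and for separation in \cite{AAB}. The latter paper also shows, by a limit argument and a non-Archimedean example, that the degrees of separating polynomials need not stay bounded.

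This paper determines the worst-case order of the degree. Fix the \emph{format} $(p,m,d)$, where $d$ bounds the degrees of the $h_i$, and let the coefficients be integers of absolute value at most $2^\tau$. We prove the following.
\begin{enumerate}
\item For explicit sets $U_N\subseteq\RR^4$ of fixed format with $\tau=\log_2N+O(1)$, the least degree of a description closed at $\infty$ lies between $\frac2\pi\log N$ and $\max\{8,\frac2\pi\log N+4\}$. A limiting set has no such description (Theorem \ref{th:lower}). For a variant in $\RR^5$, every description of degree below $\frac2\pi\log N$ gives $\tilde f^*>f^*$ for some problem that is linear in $x\in\RR$ and quadratic in $u$ (Theorem \ref{th:sipp}).
\item If $U$ has any description closed at $\infty$, then one is obtained by adding $O(1)$ redundant inequalities of degree $O(\tau)$. Degree $O(1)$ suffices if $p\le3$. If $U$ is convex, such a description always exists, and degree $O(1)$ suffices for every $p$ (Theorem \ref{th:upper}).
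\end{enumerate}
The constants in (2) depend only on the format, and our proof does not make them explicit.

The sign pattern behind (1) is that of an intersection of two halfspaces. Beigel, Reingold and Spielman \cite{BRS} represented such patterns by means of Newman's rational functions \cite{New}, and we use their idea in both upper bounds. Sherstov \cite{She} proved matching lower bounds in the Boolean setting, including one of logarithmic order for two majorities. We obtain the exact constant in (1) from the area of amoebas. In (2), the use of normal crossing models follows \cite{AR,AAB,ABV}, and gluing by {\L}ojasiewicz's inequality is standard \cite{ABR}. The new point is to carry out the whole construction within degree $O(\tau)$.

Section \ref{sec:hor} reduces the question to one about forms on the sphere. Section \ref{sec:low} contains the lower bounds, and Section \ref{sec:up} the upper bounds. Appendix \ref{app} states the classical results that we use.

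\medskip\noindent\textbf{Notation.} The unit sphere of $\RR^p$ is $\Sp$, and $\log$ is the natural logarithm. The leading form of a polynomial $q$ is $\hat q$. A polynomial is \emph{even} or \emph{odd} if it is so as a function. On $\Sp$ it then agrees with a form of the same degree, obtained by inserting powers of $\|u\|^2$. We identify subsets of real projective space with symmetric subsets of $\Sp$. For an algebraic subset $V$ of that space, $\zeta_V$ denotes a nonnegative even polynomial whose zero set in $\Sp$ is $V$.

\section{Descriptions closed at infinity}\label{sec:hor}
Define the \emph{horizon} $H$ of $U$ and the set $\widehat H$ by
\[
H=\{v\in\Sp\mid(0,v)\in\cl(U_0)\},\qquad
\widehat H=\{v\in\Sp\mid \hat h_1(v)\ge0,\ldots,\hat h_m(v)\ge0\}.
\]
Thus $H$ consists of the limits of $u/\|u\|$ as $u\to\infty$ in $U$. We have $H\subseteq\widehat H$, with equality exactly when $h$ is closed at $\infty$.

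\begin{defi}
Let $\delta(U)$ be the minimum of $\max_i\deg h_i$ over all descriptions of $U$ that are closed at $\infty$, with any finite number of inequalities and arbitrary real coefficients. If there is none, put $\delta(U)=\infty$. We call $U$ \emph{closable} if $\delta(U)<\infty$.
\end{defi}

A description of a bounded set becomes closed at $\infty$ when a ball constraint is added. So we assume from now on that $H\ne\emptyset$. By Theorem \ref{th:rag}(a), there are an odd integer $k\ge3$ and a constant $K$ such that
\begin{equation}\label{eq:k}
\dist(\tilde u,\{0\}\times H)^k\le Ku_0^2\quad\text{on }\cl(U_0).
\end{equation}

\begin{lemma}\label{lem:lift}
If a nonzero form $\varphi$ of degree $e\ge1$ is nonnegative on $H$, then $\varphi^k$ is the leading form of a polynomial that is nonnegative on $U$.
\end{lemma}
\begin{proof}
Since $\varphi$ is Lipschitz on the unit ball, \eqref{eq:k} gives $\varphi(u)^k\ge-K'u_0^2$ on $\cl(U_0)$ for some $K'>0$. By homogeneity, $\varphi(u)^k\ge-K'(1+\|u\|^2)^{ke/2-1}$ on $U$. Take
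$\varphi^k+K'(1+\|u\|^2)^{\lceil ke/2\rceil-1}$.
\end{proof}

\begin{prop}\label{prop:crit}
The set $U$ is closable if and only if
\begin{enumerate}
\item[(i)] $H\cup-H$ is defined in $\Sp$ by finitely many inequalities $\varphi_i\ge0$ with $\varphi_i$ even, and
\item[(ii)] some odd polynomial $\psi_0$ is nonnegative on $H$ and positive on $H\setminus(-H)$.
\end{enumerate}
If (i) and (ii) hold with a total of $s$ polynomials of degree at most $e$, where $e\ge2$, then every description of $U$ becomes closed at $\infty$ after adding at most $s$ redundant inequalities of degree at most $ke$.
\end{prop}
\begin{proof}
Suppose $H=\widehat H$. For (i), take the even $\hat h_i$ and all products of two odd ones. For (ii), take the sum of the odd $\hat h_i$. If this sum vanishes at $v\in H$, then so does each term, and $-v\in\widehat H=H$.

Conversely, (i) and (ii) give $H=\{v\in\Sp\mid\psi_0(v)\ge0,\ \varphi_i(v)\ge0\ \forall i\}$. Replace these polynomials by forms of positive degree, discard those that are zero, and apply Lemma \ref{lem:lift}.
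\end{proof}

\section{Index sets that need high degree}\label{sec:low}
\subsection{An example in four variables}
Identify $\RR^4$ with the space of $2\times2$ matrices, and write $\circ$ for the entrywise product.

\begin{example}\label{ex}
For an integer $N\ge2$, let $Q_N$ be the cone defined by the eight inequalities $u_\alpha\le Nu_\beta$, where $\alpha\ne\beta$ are positions in a common row or column. These imply that all entries are nonnegative. Let $Q_\infty$ be the nonnegative orthant. Put
\[
S_1=\begin{bmatrix}-1&-1\\-1&-1\end{bmatrix},\quad
S_2=\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\quad
S_3=\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\quad
S_4=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},
\]
and
\[
U_N=\bigcup_{j=1}^4\{u\mid \det u=j,\ S_j\circ u\in Q_N\}.
\]
For finite $N$, a description of $U_N$ is
\begin{equation}\label{eq:desc}
\pm\prod_{i=1}^4(\det u-i)\ge0,\qquad
\bigl(N(S_j\circ u)_\beta-(S_j\circ u)_\alpha\bigr)\prod_{i\ne j}(j-i)(\det u-i)\ge0,
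\end{equation}
for all $j,\alpha,\beta$ as above. These are $34$ inequalities of degree at most $8$, with integer coefficients of size $O(N)$. For $N=\infty$, use the entries of $S_j\circ u$ as the linear factors.

Let $M(a,b)=\left[\begin{smallmatrix}1&b\\a&ab\end{smallmatrix}\right]$. The cone $C_N$ over the horizon of $U_N$ is the closure of the set of positive multiples of
\begin{equation}\label{eq:four}
-M(a,b),\quad M(a,-b),\quad M(-a,b),\quad M(-a,-b),\qquad 1/N<a,b<N.
\end{equation}
Indeed, the determinant is bounded on $U_N$, so each horizon point is a singular matrix in some $S_j\circ Q_N$. Conversely, let $v$ be the $j$-th matrix in \eqref{eq:four}. Adding $j/(tv_{11})$ to the last entry of $tv$ gives a point of $U_N$ for all large $t$.

A comparison of sign patterns shows that $-v\notin C_N$ for each $v$ in \eqref{eq:four}.\hfill$\square$
\end{example}

\begin{lemma}\label{lem:amoeba}
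Let $\varphi$ be a form of odd degree $e$ that is nonnegative on $C_N$ and is not identically zero on $\{\det u=0\}$. Then $e\ge\frac2\pi\log N$. In particular, there is no such form for $N=\infty$.
\end{lemma}
\begin{proof}
The polynomial $G(z,w)=\varphi(M(z,w))$ is nonzero, and its Newton polygon lies in $[0,e]^2$. For $1/N<a,b<N$, oddness and \eqref{eq:four} give
\begin{equation}\label{eq:prod}
G(a,b)\,G(-a,b)\,G(a,-b)\,G(-a,-b)\le0.
\end{equation}
Suppose that $G$ has no complex zero with $|z|=a$ and $|w|=b$. By the argument principle, the number of zeros of $G(\cdot,w)$ in $|z|<a$ is the same for all $w$ with $|w|=b$. For $w=\pm b$, the nonreal zeros come in pairs, so this number is even exactly when $G(a,w)G(-a,w)>0$. The product in \eqref{eq:prod} is then positive, a contradiction.

Hence the amoeba of $G$ contains $(-\log N,\log N)^2$. Theorem \ref{th:PR} gives $4\log^2N\le\pi^2e^2$.
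\end{proof}

\begin{theorem}\label{th:lower}
The set $U_\infty$ is not closable. For every integer $N\ge2$,
\[
\frac2\pi\log N\ \le\ \delta(U_N)\ \le\ \max\Bigl\{8,\ \frac2\pi\log N+4\Bigr\}.
\]
\end{theorem}
\begin{proof}
Consider a description whose degrees are all below $\frac2\pi\log N$, where $N=\infty$ is allowed. Its odd leading forms vanish on $\{\det u=0\}$ by Lemma \ref{lem:amoeba}. So all its leading forms are nonnegative on $-C_N$, and it is not closed at $\infty$.

For the upper bound, put $l=\lfloor\log(4N)/\pi\rfloor+1$ and $\lambda=1/(4N^2)$. In the notation of Theorem \ref{th:Zol}, $\mu(\lambda)\le2\log(4N)<2\pi l$. Hence $\mu(Z)>\pi/2$ and $Z<1/\sqrt2$. The map $t\mapsto2N(t+\lambda)/(t+1)$ sends $(-1,-\lambda)$ onto $(-\infty,0)$, and $[\lambda,1]$ onto an interval containing $[1/N,N]$. After this change of variable and a scaling, Theorem \ref{th:Zol} gives real polynomials $A,B$ of degree at most $l$ with
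\[
A^2<B^2\ \text{ on }[1/N,N],\qquad A^2\ge2B^2\ \text{ on }(-\infty,0).
\]
For small $\eta>0$, the polynomial
\[
G(a,b)=A(a)^2B(b)^2+B(a)^2A(b)^2-2B(a)^2B(b)^2+\eta
\]
is negative on $[1/N,N]^2$, and is positive whenever $a<0$ or $b<0$. Every monomial $a^ib^j$ with $i,j\le2l+1$ is a product of $2l+1$ entries of $M(a,b)$. So $G(a,b)=\varphi(M(a,b))$ for a form $\varphi$ of degree
\[
2l+1<\tfrac2\pi\log N+4.
\]
This form is positive on $C_N\setminus\{0\}$, and therefore $\varphi+K\ge0$ on $U_N$ for some $K$. Add to \eqref{eq:desc} the redundant inequalities
\[
16-(\det u)^2\ge0,\qquad N^2u_\beta^2-u_\alpha^2\ge0,\qquad\varphi+K\ge0.
\]
The leading forms of the first two kinds define $C_N\cup-C_N$, and $\varphi\ge0$ selects $C_N$.
\end{proof}

\subsection{Consequence for SIPP problems}
With one more index variable, the obstruction changes the optimal values of very simple problems. Let
\[
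U_N'=\{(u,s)\in\RR^5\mid u\in U_N,\ s\ge0,\ s^2-\|u\|^2\ge0\}.
\]
The cone over its horizon is $C_N'=\{(v,s)\mid v\in C_N,\ \|v\|\le s\}$. In particular, the upper bound of Theorem \ref{th:lower} also holds for $U_N'$.

\begin{theorem}\label{th:sipp}
Let $2\le N\le\infty$. For every description of $U_N'$ whose degrees are all below $\frac2\pi\log N$, there is a unit vector $z\in\RR^5$ such that the problem
\[
\min_{x\in[0,2]}\ x\quad\text{s.t.}\quad x(1+\|\xi\|^2)-(z^T\xi)^2\ge0,\ \ \forall\,\xi\in U_N',
\]
has $f^*<1=\tilde f^*$.
\end{theorem}
\begin{proof}
For each $i$, let $\varphi_i$ be the lowest homogeneous component of $\hat h_i(v,1)$ that is not identically zero on $\{\det v=0\}$. If there is none, then $\hat h_i$ vanishes at all the points considered below, and we ignore it. Letting $t\downarrow0$ in $\hat h_i(tv,1)\ge0$ shows that $\varphi_i\ge0$ on $C_N$. By Lemma \ref{lem:amoeba}, $\varphi_i$ is even.

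Choose $v$ in \eqref{eq:four} at which no $\varphi_i$ vanishes. For small $t>0$, every $\hat h_i$ is nonnegative at $(-tv,1)$. Let $z$ be the normalization of this vector. Then $(0,z)\in\widetilde U$, while neither $z$ nor $-z$ belongs to $C_N'$.

The values $\tilde f^*$ and $f^*$ are the maxima of $(z^T\xi)^2$ over the unit vectors $(\xi_0,\xi)$ in $\widetilde U$ and in $\cl(U_0)$, respectively. The first is $1$. The second is smaller, because the compact set $\cl(U_0)$ omits $(0,\pm z)$.
\end{proof}

\begin{remark}
These bounds concern the formulation $(\widetilde P)$ in the original index variables. Replacing $\tilde g$ by $u_0\tilde g$ gives a problem equivalent to $(P)$ for every description. However, every index at infinity is then active at every $x$, so strict feasibility is lost. In Theorem \ref{th:sipp}, the point $x=2$ is strictly feasible for $(\widetilde P)$.
\end{remark}

\section{A matching upper bound}\label{sec:up}
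We now show that, for fixed format, no closable set needs a higher order of degree than Example \ref{ex}.

\begin{theorem}\label{th:upper}
For every $(p,m,d)$ there is a constant $\kappa$ with the following properties. Let $U\subseteq\RR^p$ be described by $m$ polynomials of degree at most $d$.
\begin{enumerate}
\item[(a)] Suppose that $U$ is closable and that the coefficients are integers of absolute value at most $2^\tau$, where $\tau\ge1$. Then the description becomes closed at $\infty$ after adding at most $\kappa$ redundant inequalities of degree at most $\kappa\tau$.
\item[(b)] Let the coefficients be arbitrary real numbers. Suppose that $U$ is convex, or that $U$ is closable and $p\le3$. Then the same holds with at most $\kappa$ inequalities of degree at most $\kappa$.
\end{enumerate}
\end{theorem}

The proof builds the polynomials of Proposition \ref{prop:crit} on one subvariety at a time and then glues them. The size of the coefficients enters only through Lemma \ref{lem:sep}.

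\subsection{Uniform data}\label{sub:unif}
Suppose that one part of the theorem fails for some format. For each $n$, choose an instance of that part for which $\kappa=n$ does not work. Fix a nonprincipal ultrafilter on the set of indices $n$; ``almost all $n$'' refers to it. The coefficient vectors of the instances define a vector $t^*$ over the ultrapower of $\RR$. Let $R$ be the real closed subfield of elements that are algebraic over $\mathbb Q(t^*)$.

A polynomial, semialgebraic set, variety or morphism over $R$ is given by finitely many elements of $R$. It therefore specializes to an object over $\RR$ for almost all $n$. We call such objects \emph{uniform}. They have the following properties.
\begin{enumerate}
\item[(U1)] A first-order statement about uniform data holds over $R$ if and only if it holds for almost all $n$. This follows from {\L}o\'s's theorem and quantifier elimination. Sets and numbers defined from uniform data by first-order formulas are uniform; in particular, $H$ is uniform. For varieties given by equations of bounded degree, dimension, smoothness, transversality and geometric irreducibility are first-order properties (see \cite{DS}).
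\item[(U2)] Theorem \ref{th:rag} and decomposition into irreducible components can be applied over $R$. Their outputs are uniform, and the resulting exponents do not depend on $n$. A strictly decreasing chain of algebraic sets over $R$ is finite.
\item[(U3)] In case (a), a positive uniform number is at least $2^{-O(\tau)}$. Indeed, it is a root of a polynomial over $\mathbb Z[t^*]$ with nonzero constant term. The specialized coefficients are integers of size $2^{O(\tau)}$, and Cauchy's root bound applies.
\end{enumerate}

From now on we work over $\RR$, for almost all $n$, and omit $n$ from the notation. Constants in $O(\cdot)$ are independent of $n$. The letters $c$ and $K$ denote positive numbers that may depend on $n$ and may change between formulas. An \emph{irreducible} uniform set $V$ means a nonempty irreducible algebraic subset of projective space over $R$. Its Zariski closure is geometrically irreducible. For uniform $V$, we take $\zeta_V$ uniform.

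The exponent $k$ in \eqref{eq:k} is $O(1)$ by (U2). To reach a contradiction, it is thus enough to satisfy (i) and (ii) of Proposition \ref{prop:crit} with $O(1)$ polynomials, of degree $O(\tau)$ in case (a) and $O(1)$ in case (b).

We treat case (a) first. Fix polynomials $\varphi_i,\psi_0$ as in Proposition \ref{prop:crit}. They need not be uniform, and we only use them to restrict the geometry of $H$.

\begin{lemma}\label{lem:sep}
Let $A,B\subseteq\RR^r$ be disjoint compact uniform sets. There is a rational function $G$ of degree $O(\tau)$, with denominator positive on $\RR^r$, such that $|G|\le1$ on $\RR^r$, $G\ge\frac12$ on $A$, and $G\le-\frac12$ on $B$.
\end{lemma}
\begin{proof}
We may assume that both sets are nonempty. By Theorem \ref{th:rag}(b),
\[
\RR^r\setminus B=\bigcup_{i=1}^I\{f_{i1}>0,\ldots,f_{iJ}>0\}
\]
with uniform $f_{ij}$. Subtract $\frac12\min_A\max_i\min_jf_{ij}$ from each $f_{ij}$, and rescale so that $|f_{ij}|\le1$ on $A\cup B$. By (U3), there is an integer $L=O(\tau)$ such that $\max_i\min_jf_{ij}$ is at least $2^{-L}$ on $A$ and at most $-2^{-L}$ on $B$.

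Take Newman's polynomial $q(t)=\prod_{i=0}^L(t+2^{-i})$. For $2^{-L}\le t\le1$, all factors of $|q(-t)/q(t)|$ are at most $1$, and one of them is at most $1/3$. Choose $l=O(1)$ with $9^l\ge4\max\{I,J\}$, and put
\[
\chi(t)=\frac{q(t)^{2l}}{q(t)^{2l}+q(-t)^{2l}}.
\]
The denominator is positive on $\RR$, and $0\le\chi\le1$. Also, $\chi\ge1-9^{-l}$ on $[2^{-L},1]$ and $\chi\le9^{-l}$ on $[-1,-2^{-L}]$. The function
\[
G=1-2\prod_{i=1}^I\Bigl(1-\prod_{j=1}^J\chi(f_{ij})\Bigr)
\]
has the required properties.
\end{proof}

\begin{cor}\label{cor:odd}
Let $\Gamma$ be a compact uniform set of pairs of vectors $(y,\nu)$ that is disjoint from its image under $(y,\nu)\mapsto(y,-\nu)$. There are a compact uniform neighborhood $A$ of $\Gamma$ and a rational function $G=G_1/G_2$ of degree $O(\tau)$ such that $|G|\le1$ everywhere and $G\ge\frac12$ on $A$. Here $G_1$ is odd in $\nu$, and $G_2$ is positive and even in $\nu$.
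\end{cor}
\begin{proof}
Choose $A$ disjoint from its own image $B$. Let $G_0$ be given by Lemma \ref{lem:sep}, and take $G=\frac12\bigl(G_0(y,\nu)-G_0(y,-\nu)\bigr)$.
\end{proof}

\subsection{Polynomials on one subvariety}\label{sub:one}
Let $V$ be uniform and irreducible, and let $\ell$ be a coordinate that is not identically zero on $V$. Membership in $H$ is determined by the signs of finitely many uniform forms. To obtain them, take the homogeneous components of polynomials defining the cone over $H$; they determine the signs of those polynomials far out on each ray.

By Theorem \ref{th:rag}(c), there are a uniform smooth projective variety $Y$, a birational morphism $\pi$ from $Y$ to the Zariski closure of $V$, and a simple normal crossing divisor $D\subset Y$. They can be chosen so that $\pi$ is an open embedding on $Y\setminus D$, and so that each of the above forms, and $\ell$, is either identically zero or nowhere zero on $\pi(Y\setminus D)$.

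For $y\in Y(\RR)\setminus D$, let $v(y)\in\Sp$ be the representative of $\pi(y)$ with $\ell(v(y))>0$. The conditions $v(y)\in H$ and $-v(y)\in H$ are locally constant. Hence
\[
T=\{y\in Y(\RR)\setminus D\mid v(y)\in H\cup-H\}
\]
is a union of connected components of $Y(\RR)\setminus D$.

Near a real point that lies on exactly one component of $D$, the divisor has two sides. Call the point \emph{one-sided} or \emph{two-sided} if exactly one or both of these sides lie in $T$. A component with a one-sided point is a \emph{face}. A component with a real point is smooth and geometrically irreducible, so every nonempty open set of its real points is Zariski dense in it.

\begin{lemma}\label{lem:model}
We can choose $Y$ and $D$ so that the following holds near every $y\in\cl(T)$. For suitably signed local equations $x_1,\ldots,x_s$ of the faces through $y$,
\[
T=\{x_1>0,\ldots,x_s>0\}\setminus D.
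\]
\end{lemma}
\begin{proof}
We first show that a face $W$ has no two-sided point. Regard those $\varphi_i$ that are not identically zero on $V$ as regular functions on $Y(\RR)$. At a sufficiently general one-sided point of $W$, one of them changes sign across $W$. It therefore has odd order along $W$, and changes sign at every real point of $W$ outside a proper subvariety. It is nonnegative on $T$, so the open set of two-sided points of $W$ is empty. This argument applies to every model $(Y,D)$ as above.

The components of $D$ through a real point $y$ cut a neighborhood of $y$ into orthants. Crossing a component that is not a face does not change membership in $T$. So $T$ is determined near $y$ by a set $\Sigma_y$ of sign vectors, indexed by the faces through $y$. We must arrange that $|\Sigma_y|\le1$ for all $y$.

Suppose that $\sigma,\sigma'\in\Sigma_y$ differ exactly on a nonempty set $J$ of faces. By the first paragraph, $|J|\ge2$. By (U1), we may take $y$ uniform. Let $Z$ be the irreducible component through $y$ of the intersection of the faces in $J$. Blow up $Z$, and replace $D$ by its full preimage. This is again a simple normal crossing divisor, with one new component $E$.

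Choose a real point of $Z$ near $y$ that lies on no component outside $J$, and at which the other faces through $y$ have the signs given by $\sigma$. At this point choose a normal direction with signs $\sigma|_J$. The opposite direction has signs $\sigma'|_J$, so the corresponding point of $E$ is two-sided. Thus $E$ is not a face, and the new faces are exactly the strict transforms of the old ones.

Count the irreducible components of all intersections of faces. By normal crossings, no such component on the blow-up lies in $E$. Each is therefore the strict transform of an old one not contained in $Z$. Since $Z$ itself has disappeared, the count strictly decreases. The process takes place over $R$ and stops after finitely many steps.
\end{proof}

Embed $Y(\RR)$ as a compact subset of a Euclidean space by the functions $z_iz_j/\|z\|^2$, where $z$ denotes projective coordinates. Let $W$ be a union of components of $D$. Take forms of a common even degree that generate its ideal sheaf, and divide them by that power of $\|z\|$. This gives a uniform vector $w$ of regular functions on $Y(\RR)$ such that, near every real point,
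\begin{equation}\label{eq:w}
w=x_W\,b,
\end{equation}
where $x_W$ is a local equation of $W$ and $b$ is a continuous nonvanishing vector. For $W=\emptyset$, take $w=1$.

\begin{prop}\label{prop:even}
There are a uniform algebraic set $V'\subsetneq V$ and $O(1)$ even polynomials of degree $O(\tau)$ with the following properties. They are nonnegative on $H\cap V$, and at each point of $V\setminus(V'\cup H\cup-H)$ one of them is negative.
\end{prop}
\begin{proof}
Let $W$ be a face, with vector $w$. Let $\Gamma$ be the set of limits of $(y,w(y)/\|w(y)\|)$ as $y\in T$ tends to a point of $W$. By Lemma \ref{lem:model} and \eqref{eq:w}, $\Gamma$ is the graph of a continuous unit vector function on $W\cap\cl(T)$. So Corollary \ref{cor:odd} applies and gives $A$ and $G$. By compactness and (U1), there is a uniform $\rho>0$ such that $(y,w/\|w\|)\in A$ whenever $y\in T$ and $\|w(y)\|\le\rho$. Put
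\[
F_W=\|w\|\,G\bigl(y,w/\|w\|\bigr)+\|w\|^2/\rho.
\]
By the parities of $G_1$ and $G_2$, this is a rational function of $(y,w)$ of degree $O(\tau)$, with denominator positive for $w\ne0$. It is nonnegative on $T$: use $G\ge\frac12$ where $\|w\|\le\rho$, and $G\ge-1$ elsewhere. It is negative on the uniform set
\[
N_W=\{y\in Y(\RR)\mid 0<\|w\|<\rho/2,\ (y,-w/\|w\|)\in A\}.
\]
Near each point of $W\cap\cl(T)$, this set contains the whole open side of $W$ opposite to $T$.

By Lemma \ref{lem:model}, the union of $\cl(T)$ and all the $N_W$ is a neighborhood of $\cl(T)$ in $Y(\RR)$. The closure $B$ of its complement is therefore disjoint from $\cl(T)$. Lemma \ref{lem:sep} gives a rational function $F_0$ that is positive on $\cl(T)$ and negative on $B$. At each point of $Y(\RR)\setminus(D\cup T)$, either $F_0$ or some $F_W$ is negative.

Write the coordinates of $y$ and of all the vectors $w$ as quotients of uniform even forms on $V$. Let $V'\subsetneq V$ be a uniform algebraic set containing $V\setminus\pi(Y\setminus D)$ and the zeros in $V$ of the denominators. Each of $F_0,F_W$ becomes a quotient $F_1/F_2$ of even polynomials of degree $O(\tau)$, with $F_2\ne0$ on $V\setminus V'$. The polynomials $\zeta_{V'}F_1F_2$ have the required properties.
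\end{proof}

\begin{prop}\label{prop:odd}
Suppose $H\cap V\not\subseteq-H$. Then there are a uniform even polynomial $\Delta\ge0$ that is not identically zero on $V$, a uniform open set $\Omega\subseteq\Sp$ containing $H\cap V\cap\{\Delta>0\}$, and an odd polynomial $\psi$ of degree $O(\tau)$ such that
\[
\psi\ge c\,\Delta^{l}\ \text{ on }\Omega,\qquad\text{with }l=O(\tau).
\]
\end{prop}
\begin{proof}
By hypothesis, $\psi_0$ is not identically zero on $V$. We take it to be a form. It vanishes on $H\cap-H$, so for $y\in T$ there is exactly one sign $s(y)$ with $s(y)v(y)\in H$. The function $s$ is uniform and locally constant. It equals the sign of the rational function $\psi_0/\ell^{\deg\psi_0}$ wherever the latter is nonzero on $T$.

Let $W$ be the union of the components of $D$ with real points along which this rational function has odd order. There are finitely many possibilities for $W$, so one of them occurs for almost all $n$. Thus $W$ is uniform. Let $w$ be its vector.

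When we pass between adjacent orthants contained in $T$, both $s$ and $\sgn x_W$ change exactly if the crossed component belongs to $W$. By Lemma \ref{lem:model}, any two orthants of $T$ at a point of $\cl(T)$ are joined by such steps. So $s\cdot\sgn x_W$ is constant on $T$ near that point. By \eqref{eq:w}, $s\,w/\|w\|$ extends continuously to $\cl(T)$. Apply Corollary \ref{cor:odd} to its graph, obtaining $A$ and $G=G_1/G_2$. Then $G_1\ge c$ on $A$.

Write the coordinates of $y$ and $w$ as quotients of uniform even forms with a common denominator $\Delta_0$. This extends them to even functions on $\Sp\cap\{\Delta_0\ne0\}$. Let $V'=V\setminus\pi(Y\setminus D)$, put $\omega=\ell w$, and define
\[
\Delta=\Delta_0^2\,\|\Delta_0\omega\|^2\,\zeta_{V'},\qquad
\Omega=\{v\in\Sp\mid\Delta>0,\ (y,\omega/\|\omega\|)\in\operatorname{int}A\}.
\]
If $v\in H\cap V$ and $\Delta(v)>0$, then $y\in T$ and $\sgn\ell(v)=s(y)$, so $v\in\Omega$. Choose an odd integer $l=O(\tau)$ with $l\ge\deg G_1$. Then
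\[
\psi=\Delta_0^{2l}\,\|\omega\|^l\,G_1\bigl(y,\omega/\|\omega\|\bigr)
\]
is an odd polynomial of degree $O(\tau)$, since only even powers of $\|\omega\|$ occur in its expansion. On $\Omega$ it is at least $c\,(|\Delta_0|\,\|\Delta_0\omega\|)^l$. All factors of $\Delta$ are bounded on $\Sp$, so this gives $\psi\ge c\Delta^l$.
\end{proof}

\subsection{Gluing}\label{sub:glue}
\begin{proof}[Proof of Theorem \ref{th:upper}(a)]
We begin with condition (i). Let $\varphi$ be one of the polynomials given by Proposition \ref{prop:even} for $V$. If $H\cap V\ne\emptyset$, Theorem \ref{th:rag}(a) gives an odd integer $a=O(1)$ with
\[
\dist(v,H\cap V)^a\le K\zeta_V(v)\quad\text{on }H.
\]
Since $\varphi$ is Lipschitz on $\Sp$ and nonnegative on $H\cap V$, the even polynomial $\varphi^a+K\zeta_V$ is nonnegative on $H$ for large $K$. If $H\cap V=\emptyset$, the same holds with $a=1$. This polynomial has degree $O(\tau)$, and on $V$ it has the sign of $\varphi$.

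Start with $V$ equal to the whole projective space. Repeat the construction for the irreducible components of $V'$, and so on. The dimension drops at each stage. We obtain $O(1)$ even polynomials of degree $O(\tau)$ that define $H\cup-H$.

For condition (ii), we maintain a uniform even polynomial $\zeta\ge0$ and an odd polynomial $\Psi$ of degree $O(\tau)$ such that
\begin{equation}\label{eq:inv}
\Psi\ge c\,\zeta^e\ \text{ on }H,\qquad1\le e=O(\tau).
\end{equation}
Initially $\zeta=\Psi=0$. Let $Z$ be the zero set of $\zeta$ in $\Sp$. If $H\cap Z\subseteq-H$, then $\Psi$ satisfies (ii), and we stop.

Otherwise some irreducible component $V$ of $Z$ satisfies $H\cap V\not\subseteq-H$. Take $\Delta,\Omega,\psi,l$ from Proposition \ref{prop:odd}. Multiply $\Delta$ by $\zeta_{Z'}$, where $Z'$ is the union of the other components of $Z$. This preserves the conclusions of that proposition.

On the compact uniform set $H\setminus\Omega$, the equation $\zeta=0$ now implies $\Delta=0$. So $\Delta^a\le K\zeta$ there, for a positive integer $a=O(1)$. Put
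\[
\Psi'=K\Psi+\Delta^{ae}\psi,\qquad\zeta'=\zeta+\Delta.
\]
For large $K$, we have $\Psi'\ge\zeta^e+\Delta^{ae}$ on $H\setminus\Omega$. On $H\cap\Omega$, we have $\Psi'\ge c(\zeta^e+\Delta^{ae+l})$. Since $\zeta$ and $\Delta$ are bounded on $\Sp$, the pair $\zeta',\Psi'$ satisfies \eqref{eq:inv} with exponent $ae+l=O(\tau)$. The degree of $\Psi'$ is $O(\tau)$.

The zero set of $\zeta'$ is strictly smaller than $Z$. By (U2), the process stops after $O(1)$ steps. This gives the contradiction sought in Subsection \ref{sub:unif}.
\end{proof}

\subsection{Convex sets and low dimensions}
Call a uniform irreducible set $V$ \emph{simple} if there are uniform forms $\theta_1,\ldots,\theta_s$, none identically zero on $V$, and a uniform algebraic set $V'\subsetneq V$ such that
\begin{equation}\label{eq:simple}
(H\cap V)\setminus V'=\{v\in V\setminus V'\mid\theta_1(v)>0,\ldots,\theta_s(v)>0\}.
\end{equation}
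We may assume that $V'$ contains all zeros of the $\theta_i$ in $V$.

\begin{lemma}\label{lem:simple}
If $V$ is simple, the conclusion of Proposition \ref{prop:even} holds with $O(1)$ in place of $O(\tau)$, whether or not $U$ is closable. If $U$ is also closable, the same is true of Proposition \ref{prop:odd}.
\end{lemma}
\begin{proof}
For the first claim, multiply the even $\theta_i$, and all products of two odd ones, by $\zeta_{V'}$.

For the second, if some $\theta_i$ is odd, take $\psi=\theta_i$, $\Omega=\{\psi>0\}$, $\Delta=\psi^2\zeta_{V'}$ and $l=1$. If none is odd, the set \eqref{eq:simple} is symmetric, so $\psi_0$ vanishes on it. Since $\psi_0$ is not identically zero on $V$, we get $\dim(H\cap V)<\dim V$. Take $\Omega=\emptyset$, $\psi=0$ and $\Delta=\zeta_Z$, where $Z$ is the projective Zariski closure of $H\cap V$ over $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}(b)]
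Suppose that $U$ is convex, and fix a uniform point $\bar u\in U$. The cone over $H$ is the recession cone $C$ of $U$. So $v\in H$ if and only if $h_i(\bar u+tv)\ge0$ for all $i$ and all large $t$. Given $V$, let $\theta_i$ be the highest homogeneous component of $h_i(\bar u+\cdot)$ that is not identically zero on $V$. Omit $i$ if there is none. These forms show that every $V$ is simple.

By Lemma \ref{lem:simple}, the first half of Subsection \ref{sub:glue} gives condition (i) with degree $O(1)$. Any linear form in the relative interior of the dual cone of $C$ satisfies (ii).

Now suppose that $U$ is closable and $p\le3$. By Lemma \ref{lem:simple} and Subsection \ref{sub:glue}, it suffices to show that every $V$ is simple. For the whole projective space, take $\theta_i=\hat h_i$. Indeed, $H\subseteq\widehat H$, and a direction at which all $\hat h_i$ are positive belongs to $H$.

Any other $V$ is a curve or a point. View it as an affine real algebraic set through $v\mapsto vv^T$, so that its polynomial functions are the even polynomials. Up to proper algebraic subsets, the sets $\{\theta>0\}$ with $\theta$ even and not identically zero on $V$ are closed under complements. They are closed under intersections by Theorem \ref{th:rag}(d), the case of a point being trivial. So they represent all symmetric semialgebraic subsets of $V$.

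Let $\theta$ represent $(H\cup-H)\cap V$, and let $\theta'$ represent $\{v\in V\mid(\sgn\ell(v))\,v\in H\}$. Both can be chosen uniform. If $H\cap V\subseteq-H$, then $\theta$ alone gives \eqref{eq:simple}. Otherwise $\psi_0$ is not identically zero on $V$, so $H\cap-H\cap V$ has smaller dimension than $V$. Then $\theta$ and $\ell\theta'$ give \eqref{eq:simple}.
\end{proof}

Combining the two bounds, we have
\begin{cor}
Fix $(p,m,d)$. The maximum of $\delta(U)$ over closable sets of this format, with integer coefficients of absolute value at most $2^\tau$, is $O(1)$ if $p\le3$. It is $\Theta(\tau)$ as $\tau\to\infty$ if $p\ge4$, $m\ge35$ and $d\ge8$.
\end{cor}
\begin{proof}
The upper bounds are Theorem \ref{th:upper}. For the lower bound, take $U_N\times\{0\}$ with $N$ proportional to $2^\tau$. It is closable, and for $p>4$ it needs the one extra inequality $-\sum_{j>4}u_j^2\ge0$. The proof of Theorem \ref{th:lower} applies to the restrictions of the leading forms to $\RR^4\times\{0\}$.
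\end{proof}

\appendix
\section{Classical results}\label{app}
Parts (a), (b) and (d) of the next theorem are {\L}ojasiewicz's inequality, the finiteness theorem, and the one-dimensional case of the Br\"ocker--Scheiderer theorem; see \cite[Sections 2.6, 2.7 and 6.5]{BCR}. Part (c) is Hironaka's theorem \cite{Hir}.

\begin{theorem}\label{th:rag}
The following hold over every real closed field.
\begin{enumerate}
\item[(a)] Let $f,g$ be continuous semialgebraic functions on a closed bounded semialgebraic set, and suppose that $g$ vanishes wherever $f$ does. Then $|g|^a\le K|f|$ for some $K$ and some positive integer $a$. The integer $a$ may be increased at the cost of changing $K$.
\item[(b)] Every open semialgebraic set is a finite union of sets $\{f_1>0,\ldots,f_s>0\}$ with polynomials $f_i$.
\item[(c)] Let $V$ be an irreducible projective variety, and let $Z\subsetneq V$ be closed. There is a birational morphism $\pi:Y\to V$, with $Y$ smooth and projective, that is an open embedding outside a simple normal crossing divisor containing $\pi^{-1}(Z)$.
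\item[(d)] In a real algebraic set of dimension one, every set $\{f_1>0,\ldots,f_s>0\}$ equals $\{f>0\}$ for a single polynomial $f$.
\end{enumerate}
\end{theorem}

The \emph{amoeba} of a nonzero polynomial $G(z,w)$ is the set of points $(\log|z|,\log|w|)$, where $z,w$ are nonzero complex numbers with $G(z,w)=0$.

\begin{theorem}[\cite{PR}]\label{th:PR}
The area of the amoeba of $G$ is at most $\pi^2$ times the area of the Newton polygon of $G$.
\end{theorem}

Let $\mu$ be the Gr\"otzsch ring function on $(0,1)$. It is strictly decreasing, and it satisfies $\mu(1/\sqrt2)=\pi/2$ and $\mu(\lambda)\le\log(4/\lambda)$.

\begin{theorem}[Zolotarev; see {\cite[(3.5) and Theorem 3.3]{BT}}]\label{th:Zol}
For $0<\lambda<1$ and an integer $l\ge1$, there is a real rational function $r$, with numerator and denominator of degree at most $l$, such that
\[
Z=\frac{\max_{[\lambda,1]}|r|}{\min_{[-1,-\lambda]}|r|}
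\]
lies in $(0,1)$ and satisfies $\mu(Z)\,\mu(\lambda)=\pi^2l$.
\end{theorem}

\end{document}
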